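\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\title{Nearly Sharp Inference on Agreement Among\\ Analytical Specifications in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Agreement among $m$ analyses can be measured by the shortest interval that holds weight $q$ of their population effects. From simultaneous contrast bounds, Chatterjee obtained the sharp upper confidence endpoint by solving up to $m!$ linear programs, and asked whether the enumeration can be avoided. For every fixed $q$, we compute in polynomial time a valid endpoint within a factor $O(\log m)$ of the sharp one, for arbitrary weights and contrast bounds. The factor is $O(\sqrt{\log m})$ under Gaussian calibration, and for $q>1/2$ maximum flows alone give $6\lceil\log_2m\rceil+4$. The endpoint never exceeds the earlier conservative bound, which can lose a factor of order $m$. Some loss is unavoidable. For each fixed $q<1$, it is NP-hard to achieve a factor below two, or to decide whether the sharp band has positive width. If $q$ is part of the input, even a factor $m^{1-\eta}$ is NP-hard.
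\end{abstract}

\section{Introduction}
A multiverse analysis or specification curve may contain hundreds or thousands of estimates from one data set \citep{steegen2016,simonsohn2020}. Can the data certify that most of the underlying effects are close together, and can the certificate be computed for a universe of that size? \citet{chatterjee2026} answered the first question by projecting a confidence region for pairwise contrasts onto the length of the shortest interval holding a given weight of the effects. The sharp lower endpoint is found by maximum flow. The sharp upper endpoint uses a linear program for each ordering of the effects, and the conservative substitute uses a clique search and can be very loose. How to retain sharpness without the enumeration was left as an open problem.

Two difficulties arise. First, the retained weight must be respected exactly, since the interval length can jump when that weight changes slightly. Second, the region is centered at the estimates, so the contrast bounds are asymmetric and often negative. The analyses that lie near a given one may then change completely from one feasible configuration to another.

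Special cases appear in other fields. If the contrast bounds form a metric, the sharp endpoint is the observable diameter of \citet{gromov1999}. For the related spread constant of a metric, \citet{naor2014} gives a logarithmic approximation and \citet{farhadi2020} prove NP-hardness. For a graph metric with two of $m$ equally weighted analyses retained, the endpoint is the reciprocal of the graph's bandwidth. That quantity has a polylogarithmic approximation \citep{feige2000} and is NP-hard to approximate within any constant \citep{dubey2011}. An easy lower endpoint and a hard upper endpoint also occur for the variance of interval data \citep{ferson2002}. We know of no earlier approximation guarantee for general contrast regions.

Our approach is to compare the analyses with a few anchors while letting the retained subset vary. The key fact is that if a majority agrees in every feasible configuration, then one fixed analysis stays near the median in all of them, even though the majority itself may change. Distances from a fixed analysis can be optimized exactly by maximum flow. A retained weight $q\le1/2$ is handled with at most $2/q$ anchors. We complement these algorithms with reductions showing that exact sharpness cannot be kept in polynomial time unless $\mathrm P=\mathrm{NP}$.

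\section{The population quantity and the contrast region}
We use the framework of \citet{chatterjee2026}. There are $m\ge2$ analyses, with targets $\theta\in\R^m$ and positive rational weights $w_i$ summing to one. For rational $0<q\le1$, call $S\subseteq[m]$ eligible if $w(S)=\sum_{i\in S}w_i\ge q$, and put
\[
 R_q(x)=\min_{S\text{ eligible}}\ \max_{i,j\in S}(x_j-x_i).
\]
A contrast region is a nonempty set $C=\{x\in\R^m:x_j-x_i\le b_{ij}\text{ for }i\ne j\}$ with finite $b_{ij}$. Let $d_{ij}$ be the shortest-path distance from $i$ to $j$ for arc lengths $b_{ij}$. The set $C$ is convex and is closed under adding a constant, coordinatewise maximum $\vee$, and coordinatewise minimum. By the triangle inequality it contains $(d_{ok})_k$ and $(-d_{ko})_k$ for each $o$. Hence
\[
 \Delta_{ij}=\max(d_{ij},d_{ji})=\max_{x\in C}|x_j-x_i|
\]
is a pseudometric. The sharp endpoints and the conservative endpoint are
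\[
 L_q=\min_{x\in C}R_q(x),\qquad U_q=\max_{x\in C}R_q(x),\qquad
 \widetilde U_q=\min_{S\text{ eligible}}\ \max_{i,j\in S}\Delta_{ij}.
\]
Computing $\widetilde U_q$ includes the maximum-clique problem, as one sees by taking symmetric $b_{ij}\in\{1,2\}$.

We call $C$ \emph{Gaussian with critical value $c$} if $b_{ij}=\widehat\theta_j-\widehat\theta_i+cs_{ij}$, where $s_{ij}$ is the standard deviation of $G_j-G_i$ for a centered Gaussian vector $G$, and
\begin{equation}\label{eq:gauss}
 \Pp(|G_j-G_i|\le cs_{ij}\text{ for all }i,j)\ge1/2.
\end{equation}
The maxT region at level $1-\alpha\ge1/2$ uses the least $c\ge0$ that makes this probability at least $1-\alpha$. Both it and the Bonferroni region have $c^2\le2\log(m^2/\alpha)$. The inequalities below hold for real $b_{ij}$, while running times refer to rational input.

\section{Approximate projection of a contrast region}
\begin{theorem}[Upper endpoint]\label{thm:main}
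There are an absolute constant $K$ and a deterministic algorithm which, for any contrast region, weights and $q$, returns $U_q^*$ with
\[
 U_q\le U_q^*\le\min\{\widetilde U_q,\ Kq^{-12}(\log m)\,U_q\}.
\]
Its running time is $m^{O(1/q)}$ times a polynomial in the input length. If $q>1/2$, then $U_q^*\le(6\lceil\log_2m\rceil+4)U_q$. If $C$ is Gaussian with critical value $c$, then $\log m$ in the display may be replaced by $1+c$.
\end{theorem}
For fixed $q$ and $\alpha$, the Gaussian factor is $O(\sqrt{\log m})$. It is bounded for maxT regions whose covariance has bounded rank $r$, since $c^2$ is then at most the $(1-\alpha)$ quantile of $\chi^2_r$. The endpoint $U_q^*$ is the minimum of three valid bounds, described next. Proofs are in the Appendix.

The first bound uses one anchor $o\in[m]$. Define
\[
 \rho_{q,o}=\max_{x\in C}\ \min\bigl\{t\ge0:w\{i:|x_i-x_o|\le t\}\ge q\bigr\},\qquad \overline U_q=2\min_o\rho_{q,o}.
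\]
For $t>0$, let $I=\{i:d_{io}\ge t\}$ and $J=\{j:d_{oj}\ge t\}$. Join a source to a left copy of each $i\in I$ with capacity $w_i$, and a right copy of each $j\in J$ to a sink with capacity $w_j$. Join left $i$ to right $j$ with infinite capacity if $d_{ij}<2t$. Let $F_{o,t}$ be the maximum flow value.

\begin{theorem}[Majority weights]\label{thm:majority}
For every $o$ and $t>0$,
\begin{equation}\label{eq:flow}
 \max_{x\in C}w\{i:|x_i-x_o|\ge t\}=w(I)+w(J)-F_{o,t}.
\end{equation}
For any $q$, the bound $\overline U_q\ge U_q$ can be computed from $d$ with $O(m\log m)$ maximum flows. If $q>1/2$, then $\overline U_q\le(6\lceil\log_2m\rceil+4)U_q$.
\end{theorem}
The proof shows that taking the maximum of two configurations raises the median by at most $3U_q$. Repeated pairing combines $m$ extreme configurations in $\lceil\log_2m\rceil$ rounds. The logarithm is the correct order for this bound. For equal weights, fixed $q<1$ and the graph metric of a bounded-degree expander, concentration gives $U_q=O(1)$ \citep{alon1985}, whereas $x_i=d_{oi}$ shows that $\rho_{q,o}$ is at least of order $\log m$.

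When $q\le1/2$, eligible subsets can be disjoint, and the median no longer locates them. The second bound comes from the following test of a tolerance $T>0$. Put $D=q^2T/128$, and call $i$ \emph{dense} if its ball $\{j:\Delta_{ij}\le D\}$ has weight at least $q/2$. Greedily choose a maximal set $N$ of dense indices with disjoint balls. Then $n=|N|\le2/q$, and every dense index is within $\Delta$-distance $2D$ of $N$. For $o\in N$, let
\[
 E_o=\{i:\Delta_{oi}\ge T\},\qquad \beta_o=q-1+w(E_o).
\]
The analyses outside $E_o$ are always within $T$ of the anchor, and $\beta_o$ is the further weight needed to reach $q$. When all $\beta_o$ are positive, define
\[
 \Psi(x)=\sum_{o\in N}\beta_o^{-1}\,w\{i\in E_o:|x_i-x_o|<T\}.
\]
The test accepts if $n\ge1$ and either some $\beta_o\le0$ or $\min_C\Psi\ge n$. Otherwise it rejects.

\begin{proposition}[Arbitrary retained weight]\label{prop:test}
The test runs in $m^{O(1/q)}$ times polynomial time. If it accepts, then $U_q\le2T$. If it rejects, then $4T\le Kq^{-12}(\log m)U_q$ for an absolute constant $K$. For a Gaussian region, $\log m$ may be replaced by $1+c$.
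\end{proposition}

The third bound ensures that nothing is lost relative to $\widetilde U_q$. It applies the sandwich property of the theta function of \citet{lovasz1979}.

\begin{proposition}[Domination]\label{prop:theta}
A number in $[U_q,\widetilde U_q]$ can be computed in polynomial time, with $q$ part of the input.
\end{proposition}

\section{Limits of sharp projection}
A \emph{block region} is specified by a center $y\in\R^m$, a partition of $[m]$ into blocks and a radius $e>0$. Its bounds are $b_{ij}=y_j-y_i$ within blocks and $b_{ij}=y_j-y_i+e$ between blocks. A configuration shifts each block $g$ by an amount $f_g$, subject to $|f_g-f_h|\le e$. Gaussian calibration gives such a region when the analyses in a block share one error and the block errors are independent with equal variances. By an approximation within a factor $\kappa$ we mean a number in $[U_q,\kappa U_q]$.

\begin{theorem}[Hardness]\label{thm:hard}
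\textup{(a)} For each fixed rational $0<q<1$, deciding whether $U_q>L_q$ is NP-hard, even for block regions with equal weights.

\textup{(b)} For each fixed rational $0<q<1$, with weights part of the input, approximating $U_q$ within a factor smaller than two is NP-hard.

\textup{(c)} Let $0<\eta<1$. With $q$ part of the input, approximating $U_q$ within a factor $m^{1-\eta}$ is NP-hard, and is W[1]-hard with parameter $\lceil1/q\rceil$, even for block regions with equal weights.
\end{theorem}
Unless $\mathrm P=\mathrm{NP}$, part (a) rules out a polynomial-time algorithm for the sharp endpoint. It also rules out approximating the width $U_q-L_q$ within any finite factor, which is why Theorem~\ref{thm:main} is stated for the endpoint. By part (c), the running time in Theorem~\ref{thm:main} cannot be reduced to a function of $\lceil1/q\rceil$ times a fixed polynomial unless $\mathrm{FPT}=\mathrm W[1]$.

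\section{Simultaneous inference}
Suppose that the random bounds $b_{ij}$ hold at $\theta$ with probability at least $1-\alpha$, and report $[0,\infty)$ if they are inconsistent. On the event $\theta\in C$, Theorem~\ref{thm:main} gives
\[
 L_q\le R_q(\theta)\le U_q^*\quad\text{for all }q.
\]
No adjustment is needed for choosing the anchors from the data. Suppose also that $b_{ij}=\widehat\theta_j-\widehat\theta_i+e_{ij}$ with $0\le e_{ij}=e_{ji}\le e_*$. Proposition~4 of \citet{chatterjee2026} gives $\widetilde U_q-L_q\le2e_*$, so the new band has width at most $2e_*$ as well. For very small $q$, Proposition~\ref{prop:theta} alone preserves both coverage and this contraction.

One might hope to avoid Theorem~\ref{thm:hard}(a) by using a confidence procedure that is not a projection. The next result excludes this. A rule is given a rational covariance matrix $V$ and may read the binary digits of $\widehat\theta\sim N_m(\theta,V)$.

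\begin{proposition}[Other confidence procedures]\label{prop:other}
Fix $0<\alpha<1/2$ and a rational $0<q<1$. Use equal weights, and let $L_q,U_q$ refer to the maxT region. Suppose that a randomized polynomial-time rule returns $\widehat U$ with $\Pp_\theta\{R_q(\theta)\le\widehat U\}\ge1-\alpha$ for all $\theta$ and $V$, and that $\widehat U\le U_q$ whenever $L_q=U_q$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proposition}
The second hypothesis holds if $\widehat U-L_q$ is always at most some finite multiple of $U_q-L_q$.

\section{An illustration}
In the example of \citet{chatterjee2026}, the ratio $\widetilde U_q/U_q$ is about $1/q$, so it stays bounded at a fixed retained weight. Negative contrast bounds allow much larger gaps. Take equal weights and $q=k/m$ with $k>p=m-k+1$. Form a block region of radius $p/2$ with two blocks. The first has $k-1$ analyses centered at zero. The second has $p$ analyses at unit spacing, placed symmetrically about zero.

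Whatever the relative shift, some member of the second block is within $1/2$ of the first block. At the extreme shift, distinct locations are at least $1/2$ apart. Every eligible subset meets both blocks. Therefore
\[
 U_q=1/2,\qquad U_q^*\le\overline U_q\le1,\qquad \widetilde U_q\ge p/2.
\]
With $m=1000$ and $q=3/4$, the flow bound certifies agreement at tolerance 1, while the conservative bound needs at least 125.5. The analysis that completes the agreeing subset depends on the configuration, and a bound based on one fixed subset cannot use it.

\section{Discussion}
At any fixed retained weight, enumeration of orderings can be replaced by a polynomial-time calculation at the price of a logarithmic factor. The majority bound has a small explicit constant and needs only shortest paths and flows. For $q\le1/2$ we have not optimized the constants, and the result is mainly of theoretical interest. All guarantees are worst-case comparisons on the realized region; we report no simulations. For fixed $q<1$, and assuming $\mathrm P\ne\mathrm{NP}$, the best polynomial-time factor lies between two and $O(\log m)$. Its order remains open.

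\section*{Appendix: Proofs}
\subsection*{Majority weights}
Let $\mu(x)$ be the midpoint of the interval of weighted medians of $x$. It is nondecreasing in each coordinate and commutes with adding a constant, so it is continuous. Also $\mu(-x)=-\mu(x)$. Suppose $q>1/2$, and write $\tau=U_q$. An interval carrying weight greater than $1/2$ contains every median. Thus, for $x\in C$, the set $H(x)=\{i:|x_i-\mu(x)|\le\tau\}$ has weight at least $q$.

\begin{lemma}\label{lem:median}
If $q>1/2$ and $x,x'\in C$, then $\mu(x\vee x')\le\max\{\mu(x),\mu(x')\}+3\tau$.
\end{lemma}
\begin{proof}
By raising the vector with the smaller median and translating both, we may assume $\mu(x)=\mu(x')=0$. Suppose that $M=\mu(x\vee x')>3\tau$, and choose $a$ with $\tau<a<M-2\tau$. The median of $x\vee(x'-s)$ is $M$ at $s=0$ and zero for large $s$. So for some $s\ge0$, the vector $z=x\vee(x'-s)\in C$ has median $a$. Since $z\ge(x\vee x')-s$, we have $s\ge M-a>2\tau$. Likewise $z'=x'\vee(x-s')$ has median $a$ for some $s'>2\tau$.

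The weights of the four sets
\[
 \{i:x_i\le0\},\quad H(z),\quad \{i:x'_i\le0\},\quad H(z')
\]
sum to at least $1+2q>2$, so some $i$ belongs to three of them. By symmetry, suppose it belongs to the first two and to one of the last two. The latter membership gives $x'_i\le a+\tau$, whence $x'_i-s<a-\tau$. Also $x_i\le0<a-\tau$. Thus $z_i<a-\tau$, contradicting $i\in H(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
For $x\in C$, the sets $I'=\{i:x_i\le x_o-t\}$ and $J'=\{j:x_j\ge x_o+t\}$ satisfy $I'\subseteq I$, $J'\subseteq J$ and $d_{ij}\ge2t$ on $I'\times J'$. Conversely, given sets with these three properties, put
\[
 x_k=\min\{d_{ok},\ \min_{i\in I'}(d_{ik}-t)\}.
\]
Then $x\in C$, $x_o=0$, $x\le-t$ on $I'$ and $x\ge t$ on $J'$. Such pairs of sets correspond to the finite cuts of the network, with capacity $w(I\setminus I')+w(J\setminus J')$. Max-flow/min-cut duality \citep{ford1956} gives (\ref{eq:flow}).

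For $t>0$, we have $\rho_{q,o}\ge t$ exactly when (\ref{eq:flow}) exceeds $1-q$. The network depends only on which of the numbers $d_{io},d_{oj},d_{ij}/2$ are at least $t$. So $\rho_{q,o}$ is zero or one of these numbers, and binary search finds it with $O(\log m)$ flows. The inequality $U_q\le2\rho_{q,o}$ is immediate from the definition.

Now let $q>1/2$ and $h=\lceil\log_2m\rceil$. For each $i$, let $x^{(i)}$ maximize the $i$th coordinate on the compact set $\{x\in C:\mu(x)=0\}$. Put $z=x^{(1)}\vee\cdots\vee x^{(m)}$. Applying Lemma~\ref{lem:median} along a binary tree of depth $h$ gives $\mu(z)\le3h\tau$. Hence every $i\in H(z)$ satisfies
\[
 x_i-\mu(x)\le z_i\le(3h+1)\tau\quad\text{for all }x\in C.
\]
The set $-C$ is a contrast region with the same $U_q$. The same argument therefore gives a set of weight at least $q$ on which $\mu(x)-x_i\le(3h+1)\tau$ for all $x\in C$. The two sets have a common index $o$. For each $x\in C$, every $i\in H(x)$ has $|x_i-x_o|\le(3h+2)\tau$. Thus $2\rho_{q,o}\le(6h+4)\tau$.
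\end{proof}

\subsection*{Arbitrary retained weight}
The \emph{mass} of a set of ordered pairs $(i,j)$ is the sum of $w_iw_j$ over it. The next lemma says that a small perturbation of any configuration separates most pairs that can be far apart. Its first step uses the region-growing method of \citet{leighton1999}.

\begin{lemma}\label{lem:disperse}
For $0<\eps\le1/2$ there is $\Lambda=O(\eps^{-3}\log m)$ with the following property. For every $y\in C$ and $\delta>0$, some $x\in C$ satisfies $y\le x\le y+\delta$, and the pairs with
\begin{equation}\label{eq:bad}
 |x_i-x_j|\le\eps^2\delta,\qquad \Delta_{ij}>(\Lambda+1)\delta
\end{equation}
have mass at most $10\eps$. For a Gaussian region one may take $\Lambda=(6c+1)\eps^{-3}$.
\end{lemma}
\begin{proof}
The numbers $a_{ij}=d_{ij}-(y_j-y_i)$ are nonnegative and satisfy the triangle inequality. We first construct an ordered list of disjoint subsets of $[m]$, called parts, such that
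\begin{enumerate}
\item[(i)] the indices in no part have weight at most $2\eps$;
\item[(ii)] $a_{ij}\ge\delta$ whenever $i$ is in an earlier part than $j$;
\item[(iii)] the pairs in a common part with $a_{ij}>\Lambda\delta$ have mass at most $\eps$.
\end{enumerate}

\emph{Parts for a general region.} Put $v_i=w_i+1/m$, so that $v([m])=2$, and set
\[
 h=\lceil\log_2(2/\eps)\rceil,\quad \eta=\eps/h,\quad p=\lceil\log(2m)/\log(1+\eta)\rceil,\quad \Lambda=2p.
\]
Process sets $X$ recursively, starting from $[m]$. If $v(X)\le\eps$, or if $a_{ij}\le2p\delta$ throughout $X$, make $X$ a part. Otherwise take $i,j\in X$ with $a_{ij}>2p\delta$, and let
\[
 O_k=\{l\in X:a_{il}\le k\delta\},\qquad I_k=\{l\in X:a_{lj}\le k\delta\}.
\]
The sets $O_p$ and $I_p$ are disjoint. Suppose $v(O_p)\le v(X)/2$. Since $v(O_0)\ge1/m$, some $k<p$ has $v(O_{k+1})\le(1+\eta)v(O_k)$. Discard $O_{k+1}\setminus O_k$, process $O_k$ and $X\setminus O_{k+1}$, and list the parts of $O_k$ first. If instead $v(O_p)>v(X)/2$, do the same with the sets $I_k$, listing the parts of $I_k$ last. The triangle inequality gives (ii).

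Pay for each discarded set by charging $\eta v_l$ to each $l$ in the chosen $O_k$ or $I_k$. An index charged $r$ times lies in a set of $v$-weight at most $2^{1-r}$, so it is charged at most $h$ times. The total charge is at most $2\eta h=2\eps$, proving (i). Only parts of weight at most $\eps$ contribute to (iii), and their squared weights sum to at most $\eps$.

\emph{Parts for a Gaussian region.} Here $d=b$, because $s$ is a pseudometric. With $f=y-\widehat\theta$, we have $a_{ij}=cs_{ij}+f_i-f_j$. To \emph{cut} a vector at period $B$, remove from the line a $B$-periodic family of intervals of length $\eps B$, and group the remaining coordinates by connected component. By averaging over translations, we can arrange that weight at most $\eps$ is discarded. Coordinates differ by at most $B$ within a group, and by at least $\eps B$ between groups.

Cut $f$ at period $B=\delta/\eps$, and list the groups by decreasing $f$. Then (ii) holds between groups, and $|a_{ij}-cs_{ij}|\le B$ within groups. Put $B'=2B/\eps$. For a realization $g$ of $G$, call a pair exceptional if $s_{ij}>3B'/\eps$ and $|g_i-g_j|\le B'$. By the bound on the normal density, each pair is exceptional with probability at most $\eps/3$. Markov's inequality and (\ref{eq:gauss}) give a realization with $|g_i-g_j|\le cs_{ij}$ for all pairs and with exceptional mass at most $\eps$.

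Refine the groups by cutting this $g$ at period $B'$, ordering the parts within a group arbitrarily. Then (i) holds. Indices in different parts of one group have $a_{ij}\ge2B-B\ge\delta$, giving (ii). A nonexceptional pair in one part has $a_{ij}\le3cB'/\eps+B\le(6c+1)\eps^{-3}\delta$, giving (iii).

\emph{The perturbation.} Let $P$ be the union of the parts. For $i\in P$, let $\phi_i$ be the total weight of the parts preceding that of $i$. Draw $\lambda$ uniformly from $[0,\delta]$, and put
\[
 x_j=\min\{y_j+\delta,\ \min_{i\in P}(y_i+\lambda\phi_i+d_{ij})\}.
\]
Then $x\in C$ and $y\le x\le y+\delta$. By (ii), $x_j=y_j+\lambda\phi_j$ for $j\in P$. Divide the pairs satisfying (\ref{eq:bad}) into four classes.

Pairs with an index outside $P$ have mass at most $4\eps$. Pairs in a common part have $|y_i-y_j|\le\delta$, hence $\max(a_{ij},a_{ji})>\Lambda\delta$, and so have mass at most $2\eps$. Pairs in different parts with $|\phi_i-\phi_j|\le\eps$ have mass at most $2\eps$, because for each $j$ the earlier indices with $\phi_j-\phi_i\le\eps$ have weight at most $\eps$. Each remaining pair satisfies (\ref{eq:bad}) with probability at most $2\eps^2\delta/(\eps\delta)=2\eps$. The expected total mass is at most $10\eps$, so some $\lambda$ works.
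\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
\emph{Acceptance.} For each $x\in C$, there is an anchor $o$ such that either $\beta_o\le0$ or its term in $\Psi(x)$ is at least one. In both cases, weight at least $q$ lies within $T$ of $x_o$. Hence $U_q\le2T$.

\emph{Rejection.} We first find $y\in C$ such that
\begin{equation}\label{eq:clear}
 w\{i:|y_i-y_o|\le4D\}<q\quad\text{for every }o\in N.
\end{equation}
This is vacuous if $n=0$. Otherwise all $\beta_o$ are positive, and some $x\in C$ has $\Psi(x)<n$. For $o\in N$, define
\[
 u_i^o=\min(x_i+T/4,\ x_o+d_{oi}),\qquad l_i^o=\max(x_i-T/4,\ x_o-d_{io}).
\]
These vectors lie in $C$, with $l^o\le x\le u^o$ and $l^o_o=u^o_o=x_o$. For independent uniform $\lambda_o\in[0,1]$, put
\[
 Y=n^{-1}\sum_{o\in N}\{\lambda_ou^o+(1-\lambda_o)l^o\}\in C.
\]
Fix $o\in N$ and $i\in E_o$. As $\|Y-x\|_\infty\le T/4$ and $4D<T/4$, the event $|Y_i-Y_o|\le4D$ is impossible unless $|x_i-x_o|\le3T/4$. In that case $\Delta_{oi}\ge T$ gives $u_i^o-l_i^o\ge T/4$. Thus $Y_i-Y_o$ is affine in $\lambda_o$ with slope at least $T/(4n)$, and the event has probability at most $32nD/T=nq^2/4\le1/n$. Consequently
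\[
 \mathbb E\sum_{o\in N}\beta_o^{-1}w\{i\in E_o:|Y_i-Y_o|\le4D\}\le\Psi(x)/n<1.
\]
A realization for which the sum is below one satisfies (\ref{eq:clear}).

Apply Lemma~\ref{lem:disperse} to $y$ with $\eps=q^2/20$ and $\delta=D/(\Lambda+1)$, obtaining $z\in C$. Suppose that $z$ has range at most $\eps^2\delta$ on an eligible set $S$. The pairs in $S$ with $\Delta_{ij}>D$ then have mass at most $q^2/2$. So some $i\in S$ has $w\{j\in S:\Delta_{ij}>D\}\le q/2$, which makes $i$ dense. Choose $o\in N$ with $\Delta_{oi}\le2D$. Every $j\in S$ satisfies
\[
 |y_j-y_o|\le|y_j-y_i|+2D\le\eps^2\delta+\delta+2D\le4D,
\]
contradicting (\ref{eq:clear}). Hence
\[
 U_q\ge R_q(z)>\eps^2\delta=\frac{q^6T}{51200(\Lambda+1)}.
\]
The two values of $\Lambda$ give the two stated bounds.

\emph{Running time.} Only the minimization of $\Psi$ needs attention. Let $x^*$ be a minimizer. To the graph with arc lengths $d_{ij}$, add an arc $k\to l$ of length $-T$ whenever $x^*_l-x^*_k\le-T$ and at least one of $k,l$ is in $N$. All the corresponding difference constraints hold at $x^*$, so there is no negative cycle. The vector $x$ of shortest-path distances from a fixed anchor also satisfies them. It therefore lies in $C$ and has $\Psi(x)\le\Psi(x^*)$.

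In a shortest-path tree, let $o$ be the nearest proper ancestor in $N$ of a vertex $k$. Only the first and last arcs of the path from $o$ to $k$ can be new. The other arcs form a shortest path whose length is some $d_{ij}$, possibly $d_{ii}=0$. Hence $x_k-x_o$ belongs to
\[
 \Gamma=\{d_{ij}-rT:i,j\in[m],\ r\in\{0,1,2\}\}.
\]
Choosing an ancestor and an element of $\Gamma$ for each nonroot anchor gives at most $(3nm^2)^n=m^{O(1/q)}$ candidates for $(x_o)_{o\in N}$. For each candidate, restrict the other coordinates to the finite set $\{x_o+\gamma:o\in N,\gamma\in\Gamma\}$.

With the anchors fixed, $\Psi$ is a sum of functions of single coordinates. It is therefore affine in the indicators $\mathbf1\{x_k\ge a\}$, with $a$ in that finite set. Monotonicity of these indicators in $a$, and the constraints of $C$ written as $x_j\ge a\Rightarrow x_i\ge a-d_{ij}$, either fix indicators or are implications between two of them. This is a minimum-weight closure problem, solved by one minimum cut \citep{picard1976}. The least value over the feasible candidates is $\min_C\Psi$.
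\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:theta}]
We use the following properties of the weighted theta function of a graph \citep{gls1981}. It is at least the maximum weight of an independent set, with equality for perfect graphs. It does not increase when edges are added. It can be computed within $\gamma$ in time polynomial in the input length and $\log(1/\gamma)$.

Let $\vartheta_t$ be its value for the graph with edges $\{ij:\Delta_{ij}>t\}$, and let $W$ be a common denominator of $q$ and the weights. At $t=\widetilde U_q$, an eligible set is independent, so $\vartheta_t\ge q$. If $0\le t<U_q$, choose $x\in C$ with $R_q(x)>t$. The edges $\{ij:|x_i-x_j|>t\}$ form a subgraph that is a comparability graph, hence perfect, and has no eligible independent set. Thus $\vartheta_t\le q-1/W$. Compute $\vartheta_t$ with error below $1/(2W)$ for each $t\in\{\Delta_{ij}:i,j\in[m]\}$. Return the least $t$ whose computed value is at least $q-1/(2W)$.
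\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If an equivalence class of the relation $\Delta_{ij}=0$ is eligible, return $U_q=0$. Otherwise $U_q>0$, since a convex set is not covered by finitely many hyperplanes none of which contains it. Start from $T=\max_{i,j}\Delta_{ij}$ and halve $T$ until the test first rejects. Either $T$ is the initial value or $2T$ was accepted, so $U_q\le4T$. Proposition~\ref{prop:test} bounds $4T$ from above.

The test rejects once $2T<U_q$. On a fixed ordering of the coordinates, $R_q$ is the minimum of at most $m^2$ contrasts, so $U_q$ is the value of a linear program of polynomial size. Hence $\log(1/U_q)$ is polynomially bounded above, and so is the number of halvings. Return the minimum of $4T$, $\overline U_q$ and the bound of Proposition~\ref{prop:theta}.
\end{proof}

\subsection*{Hardness}
We reduce from satisfiability, partition and clique, which are NP-complete \citep{karp1972}. Clique is also W[1]-hard with the clique size as parameter \citep{downey1995}.

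\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Take a formula in conjunctive normal form with $n$ variables and $p\ge1$ clauses. Use blocks $0,\ldots,n$ and any integer radius $e\ge2$. Put $t_j=4ej$ and $Z=20ep$. We form pairs $(u,v)$ as follows. Clause $j$ gives $(t_j,t_j)$ in block 0. An occurrence of variable $g$ in clause $j$ gives a pair in block $g$, namely $(t_j-2,t_j)$ if it is positive and $(t_j,t_j+2)$ if it is negated. Each pair supplies two analyses, centered at $u$ and $Z+v$.

Let $r$ be the number of pairs. Choose $m=O(r)$ such that $k=qm$ is an integer, $k\ge r+1$ and $m\ge k+r-1$. Add to block 0 another $k-r-1$ analyses at $Z/2$, and $m-k-r+1$ analyses at $4Z,8Z,\ldots$.

Normalize $f_0=0$, and let $u,v$ now denote the shifted values. Those belonging to clause $j$ lie within $2e$ of $t_j$, and so in $[0,6ep]$. For $a\le r$, the $k$ consecutive order statistics starting at rank $a$ run from $u_{(a)}$ to $Z+v_{(a)}$, a distance less than $2Z$. Those starting at a later rank span more than $2Z$. Thus
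\[
 R_q=Z+\min_{a\le r}(v_{(a)}-u_{(a)})\ge Z,
\]
since $u\le v$ in every pair. Equality holds exactly when $\#\{v\le t\}-\#\{u<t\}>0$ for some $t$. A pair contributes $1$ to this difference if $u=v=t$, $-1$ if $u<t<v$, and zero otherwise. Therefore $R_q>Z$ exactly when every $t_j$ lies strictly inside some interval $(u,v)$.

Only occurrences in clause $j$ can cover $t_j$. A positive occurrence does so when $0<f_g<2$, and a negated one when $-2<f_g<0$. Taking $f=0$ shows that $L_q=Z$. If $R_q>Z$, the signs of the $f_g$ give a satisfying assignment. Conversely, a satisfying assignment gives feasible shifts $f_g=\pm1$ with $R_q>Z$, and then $R_q\ge Z+1$ by integrality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
We use a weighted star, as \citet{farhadi2020} do for the spread constant. Given positive integers $a_1,\ldots,a_n$ with sum $2B$, where $B$ is an integer, put $\gamma=\min(q,1-q)/(2B+2)$. A central analysis has weight $q-(B+1)\gamma$. Leaf $i$ has weight $a_i\gamma$ and is constrained to lie within one of the center. Divide the remaining weight equally among $\lceil1/q\rceil$ analyses at fixed offsets $5,10,\ldots$ from the center.

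Each of these last analyses has weight below $q$, as do the leaves together. So an eligible set of range less than two contains the center and leaves whose $a_i$ sum to at least $B+1$. If the integers split into two sets of sum $B$, placing these sets at offsets $\pm1$ gives $U_q\ge2$. Otherwise, in every configuration, either the leaves with offsets in $[-1,0]$ or those with offsets in $(0,1]$ have sum at least $B+1$. Then $U_q\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(c)]
Take a graph on $[n]$ with at least one edge, and a clique size $2\le k\le n$. We use the standard device of coding vertices by a Sidon set. Put $\sigma_v=v+2nv^2$ and $e=3n^3$. For $u\ne v$, the difference $\sigma_v-\sigma_u$ is nonzero and determines $(u,v)$: its residue modulo $2n$ gives $v-u$, and then $v+u$ follows. For $0\le g<h\le k$, let $Z_{gh}=\{\sigma_v:v\in[n]\}$ if $g=0$, and $Z_{gh}=\{\sigma_v-\sigma_u:u,v\text{ adjacent}\}$ otherwise.

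Let $M$ be a multiple of four greater than four, and use blocks $0,\ldots,k$ with radius $e$. For each $g<h$ and each $z\in[-e,e]\cap M^{-1}\mathbb Z$ at distance at least $1/4$ from $Z_{gh}$, put an analysis in block $h$ centered at $10eg-z$. Call these analyses markers, and let $p$ be their number. Each block $g$ also receives a cluster of $p$ analyses centered at $10eg$. Thus $m=(k+2)p$. Set $q=(p+1)/m>1/(k+2)$.

An eligible set contains a member of some cluster and an analysis outside that cluster. Conversely, a cluster together with any other analysis is eligible. So $R_q$ is the least distance between a cluster and an analysis outside it. The marker indexed by $(g,h,z)$ is at distance $|f_h-f_g-z|$ from cluster $g$, and all other such distances are at least $8e$.

If $v_1,\ldots,v_k$ form a clique, then $f_0=0$ and $f_g=\sigma_{v_g}$ give $U_q\ge1/4$. Conversely, suppose $R_q>1/M$ for some shifts with $f_0=0$. The points of $[-e,e]$ at distance at least $1/4$ from $Z_{gh}$ form closed intervals with endpoints in $M^{-1}\mathbb Z$. Hence each $f_h-f_g$ is at distance less than $1/4$ from $Z_{gh}$. In particular, $|f_g-\sigma_{v_g}|<1/4$ for some vertices $v_g$. For $1\le g<h$, the integer $\sigma_{v_h}-\sigma_{v_g}$ is then within $3/4$ of $Z_{gh}$, and so belongs to it. Thus the $v_g$ form a clique.

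Without a clique, therefore, $U_q\le1/M$. Since $m\le n^{O(1)}M$, we can choose $M=n^{O(1/\eta)}$ with $M/4>m^{1-\eta}$. The reduction takes polynomial time and has $\lceil1/q\rceil\le k+2$, which proves both claims. As $1/q\le n+2$, a polynomially large $M$ also makes $M/4$ exceed the factor in Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
Use the construction in part (a), in which $m$ and the blocks do not depend on $e$. Let $V$ correspond to independent $N(0,n^2)$ block errors. Take a polynomially bounded integer $e\ge\max(2,2\sqrt2\,cn)$, and let $y$ be the resulting center. Run the rule on $\widehat\theta\sim N_m(y,V)$. The polynomially many digits that it reads can be sampled in polynomial time with exponentially small error in total variation.

With probability at least $1-\alpha$, the maxT region contains $y$, and so lies in the block region with center $y$ and radius $e$. If the formula is unsatisfiable, then on this event $L_q=U_q=Z$, and hence $\widehat U\le Z$. If it is satisfiable, shifting the variable blocks of $y$ by $\pm1$ gives a vector $\theta$ with $R_q(\theta)\ge Z+1$. By Pinsker's inequality, $N_m(\theta,V)$ and $N_m(y,V)$ are within $1/(2\sqrt n)$ in total variation. Coverage at $\theta$ then implies that, under $y$, we have $\widehat U\ge Z+1$ with probability at least $1-\alpha-1/(2\sqrt n)$. Since $\alpha<1/2$, this decides satisfiability with bounded error for large $n$.
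\end{proof}

\begin{thebibliography}{99}
\bibitem[Alon and Milman(1985)]{alon1985} Alon, N. and Milman, V. D. (1985). $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{J. Combin. Theory Ser. B} 38, 73--88.
\bibitem[Chatterjee(2026)]{chatterjee2026} Chatterjee, D. (2026). Inference on agreement among analytical specifications. arXiv preprint, November 2026.
\bibitem[Downey and Fellows(1995)]{downey1995} Downey, R. G. and Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoret. Comput. Sci.} 141, 109--131.
\bibitem[Dubey et~al.(2011)]{dubey2011} Dubey, C., Feige, U. and Unger, W. (2011). Hardness results for approximating the bandwidth. \emph{J. Comput. System Sci.} 77, 62--90.
\bibitem[Farhadi et~al.(2020)]{farhadi2020} Farhadi, M., Louis, A., Singh, M. and Tetali, P. (2020). $\lambda_\infty$ \& maximum variance embedding: Measuring and optimizing connectivity of a graph metric. arXiv:2003.05582.
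\bibitem[Feige(2000)]{feige2000} Feige, U. (2000). Approximating the bandwidth via volume respecting embeddings. \emph{J. Comput. System Sci.} 60, 510--539.
\bibitem[Ferson et~al.(2002)]{ferson2002} Ferson, S., Ginzburg, L., Kreinovich, V., Longpr\'e, L. and Aviles, M. (2002). Computing variance for interval data is NP-hard. \emph{ACM SIGACT News} 33(2), 108--118.
\bibitem[Ford and Fulkerson(1956)]{ford1956} Ford, L. R. and Fulkerson, D. R. (1956). Maximal flow through a network. \emph{Canad. J. Math.} 8, 399--404.
\bibitem[Gromov(1999)]{gromov1999} Gromov, M. (1999). \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser.
\bibitem[Gr\"otschel et~al.(1981)]{gls1981} Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1981). The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica} 1, 169--197.
\bibitem[Karp(1972)]{karp1972} Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.
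\bibitem[Leighton and Rao(1999)]{leighton1999} Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 787--832.
\bibitem[Lov\'asz(1979)]{lovasz1979} Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25, 1--7.
\bibitem[Naor(2014)]{naor2014} Naor, A. (2014). Comparison of metric spectral gaps. \emph{Anal. Geom. Metr. Spaces} 2, 1--52.
\bibitem[Picard(1976)]{picard1976} Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. \emph{Management Sci.} 22, 1268--1272.
\bibitem[Simonsohn et~al.(2020)]{simonsohn2020} Simonsohn, U., Simmons, J. P. and Nelson, L. D. (2020). Specification curve analysis. \emph{Nature Human Behaviour} 4, 1208--1214.
\bibitem[Steegen et~al.(2016)]{steegen2016} Steegen, S., Tuerlinckx, F., Gelman, A. and Vanpaemel, W. (2016). Increasing transparency through a multiverse analysis. \emph{Perspect. Psychol. Sci.} 11, 702--712.
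\end{thebibliography}
\end{document}
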